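# The Minimax Regret of Decentralized Rate and Channel Selection Under Reciprocal SINR Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study users that repeatedly choose a channel and one of $R$ equally spaced rates, observe only their own ACK/NACK feedback, and aim to maximize the network throughput. A packet is decoded when its signal-to-interference-plus-noise ratio (SINR) supports its rate. We assume that the numbers of users and channels are bounded, the gains are i.i.d. over rounds, interference is reciprocal up to a constant factor, and each link's signal-to-noise ratio lies in a fixed range resolved by the rate table with constant probability. Under these assumptions, we prove that the minimax regret over a known horizon $T$ is $\Theta(T/R+T^{4/5})$, with no logarithmic gap. A central controller achieves $\tilde O(\min\{\sqrt{RT},T^{2/3}\})$. Decentralization therefore has a polynomial price, and this price falls as rates are added. If the direct gains have $\beta$-Hölder distribution functions, the exponent $4/5$ becomes $(4-2\beta)/(5-2\beta)$. If they are Rayleigh with means in a fixed range, the minimax regret is $\Theta(T^{2/3})$ for every $R$. The upper bounds are attained by anonymous users with no shared randomness who know only a bound on their number. The constants are exponential in that bound.**

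***Index Terms*— Decentralized algorithms, multi-armed bandits, rate adaptation, physical interference model, minimax regret.**

## I. Introduction

Javanmardi, Qureshi and Tekin [1] asked how uncoordinated users can learn both a channel allocation and the transmission rates from acknowledgments. Like most work on multi-player multi-armed bandits (MPMAB), they use the collision model, in which users who share a channel receive nothing. In that model, decentralization is known to be nearly free: users can exchange bits through deliberate collisions and match a central controller up to logarithmic factors [3]–[5]. A large rate table is then purely a burden, and [1] is designed to reduce it.

Rate selection itself gives a reason to leave the collision model. A user that suffers interference can lower its rate and keep transmitting, so the best allocation may share channels. Interference can also be strong enough to matter and yet too faint to carry a message. We determine the cost of decentralized learning in this situation, using the standard SINR decoding rule and placing no restriction on how users signal.

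Two examples explain the answer. First, consider interference that is smaller than the spacing of the rate table. It can push one user below a decoding threshold and cost it $1/R$ per round, while changing no acknowledgment of the other user. The victim has no way to complain. A finer table reduces this loss, because the table is also the instrument with which a user detects its neighbors.

Second, let the rates be continuous, and let the interference have size $\varepsilon$ with probability $\varepsilon$. A user with a steady signal loses order $\varepsilon$, whether it backs off or accepts the outages. A user with a smoothly fading signal sees its success probability change by only $\varepsilon^2$. Sending it one bit takes $\varepsilon^{-4}$ costly rounds. Balancing $\varepsilon T$ against $\varepsilon^{-4}$ gives $T^{4/5}$. We show that nothing worse than these examples can happen.

Our contributions, under the assumptions of Section III, are as follows:

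- We prove that the minimax regret is $\Theta(T/R+T^{(4-2\beta)/(5-2\beta)})$, where $\beta\in[0,1]$ measures the regularity of the direct gains and $\beta=0$ requires none. With Rayleigh direct gains, it is $\Theta(T^{2/3})$.
- We design a multiscale algorithm that attains these orders without collision feedback, identifiers or shared randomness.
- We show that the lower bounds hold for two users who have identifiers and shared randomness and who know the gain distributions at their own receivers.

These are worst-case results for a bounded number of users. Our algorithm is not computationally efficient, and we claim no instance-dependent guarantee.

Section II reviews related work, and Section III states the model. Sections IV and V give the algorithm and its analysis. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Single-user rate and channel selection is studied in [2]. On one channel, rate selection is equivalent to posted pricing, for which the exponent $2/3$ is due to Kleinberg and Leighton [6]. The multi-user literature can be grouped by its interference model.

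1) *Collision model:* Signaling by forced collisions was developed in [3] and extended to heterogeneous users in [4], [5]. The latter attains regret $O(\sqrt{T\log T})$. The algorithm of [1] adds rate selection to the Game of Thrones dynamics [7]. Square-root regret was recently obtained for adversarial rewards without collision information [8]. Liu and Sellke [9] prove gap-dependent lower bounds when collisions do not affect the feedback at all, in a model where $\tilde O(\sqrt T)$ minimax regret is still attainable.

2) *Nonzero rewards under sharing:* This is the closest work. Shi and Shen [10] treat implicit communication as coding over a noisy channel. Their users are homogeneous, and a known margin separates the mean rewards with and without a collision. Magesh and Veeravalli [11] allow heterogeneous rewards that depend on the number of users on a channel, and obtain $O(\log^{1+\delta}T)$ regret with instance-dependent constants. Both [7] and [11] build on [12], which requires the users to be interdependent but does not quantify how strongly. Our bounds quantify the cost of weak interdependence.

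3) *SINR model:* No-regret dynamics give approximation guarantees for the number of successful links at a fixed threshold [13]. Our benchmark is the exact optimum over channels and rates.

TABLE I: COMPARISON WITH PRIOR WORK

| Work | Interference | Rate selection | Regret |
|---|---|---|---|
| [1] | Collision, with feedback | Yes | $O(\log T)$, fixed instance |
| [5] | Collision, with feedback | No | $O(\sqrt{T\log T})$ |
| [10] | Known margin | No | $O(\sqrt{T\log T})$ |
| [11] | Depends on occupancy | No | $O(\log^{1+\delta}T)$, fixed instance |
| This paper, $\beta=0$ | Reciprocal SINR | Yes | $\Theta(T/R+T^{4/5})$ |

We borrow several tools. Coded implicit communication comes from [10], and a common codebook for anonymous users comes from unsourced random access [14]. Eliminating allocations follows [4]. Our bounded-size messages are related to the differential encoding of [5].

## III. Problem Formulation

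### A. Rate and Channel Selection Under Physical Interference

There are $N$ users, $K$ channels and $T$ synchronized rounds. The rate set is $\mathcal R=\{1/R,2/R,\dots,1\}$, in bits per channel use. We allow $R=\infty$, meaning $\mathcal R=(0,1]$ and $1/R=0$. In each round, user $n$ selects $\gamma_n\in\mathcal R$ and $c_n\in\{0,\dots,K\}$. The choice $c_n=0$ means staying idle, like the virtual channel of [1]. We call $\mathbf c=(c_1,\dots,c_N)$ a *profile*.

On channel $j$, user $n$ has a direct gain $h_{n,j}\in[0,\infty)$ and receives interference $I_{m\to n,j}\in[0,\infty]$ from user $m$. The noise power is one. The array of gains is i.i.d. over rounds. Within a round, $h_{n,j}$ is independent of $(I_{m\to n,j})_m$, and any other dependence is allowed. If $c_n=j\ne0$, the acknowledgment is

$$X_n=\mathbb 1\left\{\gamma_n\le\log_2\left(1+\frac{h_{n,j}}{1+\sum_{m\ne n:\,c_m=j}I_{m\to n,j}}\right)\right\}.\tag{1}$$

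An idle user has $X_n=0$. User $n$ earns $\gamma_nX_n$ and observes only $X_n$. Infinite cross gains give a collision model. The SINR threshold of rate $\gamma$ is $x(\gamma):=2^\gamma-1\le1$.

Fix constants $M\ge2$, $K\ge2$, $\kappa\ge1$ and $\Lambda\ge10$. For $\beta\in[0,1]$, let $\mathcal N_\beta$ be the class of networks with $N\le M$ that satisfy the following for all $m\ne n$ and all $j$:

- **Reciprocity:** $I_{m\to n,j}$ is stochastically dominated by $\kappa I_{n\to m,j}$.
- **Coverage:** $\Pr(1/4\le h_{n,j}\le1)\ge1/\Lambda$.
- **Regularity:** $\Pr(x\le h_{n,j}<x+y)\le\Lambda y^\beta$ for all $x,y>0$.

Regularity is vacuous for $\beta=0$. Let $\mathcal N_{\rm Ray}$ be the class of networks with $N\le M$ that satisfy reciprocity and whose direct gains are exponential with means in $[1/\Lambda,\Lambda]$. The users know $T$, $\mathcal R$, the constants and the class, but not $N$ or the distributions. Hidden constants depend only on $M,K,\kappa,\Lambda$.

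### B. Definition of the Regret

Let $\theta_n(\mathbf c,\gamma)$ be the success probability of user $n$ at rate $\gamma$ under profile $\mathbf c$. Define

$$v_n(\mathbf c):=\sup_{\gamma\in\mathcal R}\gamma\,\theta_n(\mathbf c,\gamma),\qquad V(\mathbf c):=\sum_nv_n(\mathbf c).$$

Fix a maximizer $\mathbf c^*$ of $V$, which need not be unique, and let $V^*:=V(\mathbf c^*)$. The expected regret is

$$\mathrm{Reg}(T):=TV^*-\mathbb E\sum_{t=1}^T\sum_{n=1}^N\gamma_n(t)X_n(t).\tag{2}$$

The benchmark uses the same rate set as the users. The regret of a round is the sum of two nonnegative parts: the *channel loss* $V^*-V(\mathbf c)$ and the *rate loss* $\sum_n[v_n(\mathbf c)-\gamma_n\theta_n(\mathbf c,\gamma_n)]$.

For a set of users $U$, let $\mathbf c_U$ be the profile obtained from $\mathbf c$ by making everyone outside $U$ idle. We also view $\mathbf c_U$ as an assignment of channels to $U$. Put $V_U(\mathbf c):=\sum_{n\in U}v_n(\mathbf c_U)$ and $V_U^*:=\max_{\mathbf c}V_U(\mathbf c)$.

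## IV. The Learning Algorithm

The algorithm, *Merge and Settle* (MAS), works through levels $k=1,\dots,L$ with accuracies $\delta_k:=2^{-k}$. At each level, users who can hear each other merge into clusters, and each cluster prunes its list of candidate assignments. The last levels use the faintest links and fail with constant probability. A settling procedure ensures that a failure at level $k$ costs only $O(\delta_k)$ per round. This is what removes all logarithmic factors.

For $\mathcal N_\beta$, set $\alpha:=2-\beta$ and $\delta_{\min}:=18/R$. For $\mathcal N_{\rm Ray}$, set $\alpha:=1$ and $\delta_{\min}:=0$. Let $L$ be the largest integer with

$$\delta_L\ge\delta^*:=\max\{\delta_{\min},\,T^{-1/(2\alpha+1)}\}.\tag{3}$$

We assume $L\ge1$, since otherwise every policy has regret at most $MT\le2M\delta^*T$. With the constants $A_1,A_2$ of Lemma 1 below, put

$$r_k:=L-k+1,\quad a_k:=A_1\delta_k^\alpha,\quad B:=\lceil M(402+A_2)\rceil,\quad q:=(24M+8)B+1.$$

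Each user draws a private random bit string. Its *level-$k$ tag* is the prefix of length $2r_k+\lceil2\log_2M\rceil+1$. At level $k$, users are named by these tags.

### A. Broadcasting and Flooding

A level-$k$ *broadcast* uses a message set $W_k$ and a fixed codebook $(y_{w,t})\in\{0,\dots,K\}^{W_k\times\ell_k}$, supplied by Lemma 2. All users send at once, and every message begins with its sender's tag. To send $w$, a user selects channel $y_{w,t}$ in round $t$, with a fresh uniformly random rate. User $n$ then computes, for every message $w$ other than its own, the score

$$\rho_n(w):=\frac1{\ell_k}\sum_{t=1}^{\ell_k}X_n(t)\big(\mathbb 1\{y_{w,t}=0\}-\mathbb 1\{y_{w,t}=c_n(t)\}\big).\tag{4}$$

It accepts $w$ if $\rho_n(w)\ge a_k/4$.

In a level-$k$ *flood*, each user starts with one record, consisting of its tag and a payload. There are $M$ broadcasts, and in each a user sends all the records that it has collected so far. The payloads below contain $O(1)$ tags and $O(1)$ other bits, so $\log|W_k|=O(r_k)$.

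### B. Holding a Channel

For $\varepsilon\in(0,1]$, let $\mathcal R_\varepsilon$ contain the smallest rate in each interval $[i\varepsilon,(i+1)\varepsilon)$, $i\ge1$, that meets $\mathcal R$. In an *episode* with parameter $\varepsilon$, a user keeps its channel fixed and runs a fresh copy of MOSS [15] on $\mathcal R_\varepsilon$ for $\lceil\varepsilon^{-3}\rceil$ rounds.

### C. Merging, Measuring and Pruning

Initially, the partition $\Pi_0$ consists of singletons, and the candidate set $\mathcal S_0(\{n\})$ contains all $K+1$ choices.

**Algorithm 1: MAS**

For $k=1,\dots,L$:

1. *Merge.* Broadcast the tag. User $n$ admits the arc $m\to n$ if the tag of $m$ scores at least $3a_k/4$. Flood a payload containing the admitted arcs, the old cluster and its candidate set. The new clusters $U\in\Pi_k$ are the strongly connected components of the admitted graph. Let $\mathcal P_k(U)$ be the product of the sets $\mathcal S_{k-1}(U')$ over the old clusters $U'\subseteq U$.
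2. *Measure.* Run $(K+1)^M$ blocks, cycling through $\mathcal P_k(U)$ in lexicographic order. In the block of $\mathbf c$, call Settle$(k-1)$ with proposal $\mathbf c$. Hold the returned channel for $\Theta(r_k)$ episodes with parameter $\delta_k$. Let $\hat v_n(\mathbf c)$ be the median of the episodes' average rewards in the first block of $\mathbf c$.
3. *Prune.* Flood the residues modulo $q$ of $z_n(\mathbf c):=\lfloor\hat v_n(\mathbf c)/\delta_k\rfloor$, for $\mathbf c\in\mathcal P_k(U)$. Writing $Z:=\sum_{n\in U}z_n$, take each difference $Z(\mathbf c)-Z(\mathbf c')$ to be the integer in $(-q/2,q/2)$ with the received residue. Set
$$\mathcal S_k(U):=\{\mathbf c\in\mathcal P_k(U):Z(\mathbf c)\ge\max_{\mathcal P_k(U)}Z-3B\}.$$

Finally, call Settle$(L)$ with an arbitrary proposal, and hold the returned channel for one episode with parameter $T^{-1/3}$.

### D. Settling

**Algorithm 2: Settle$(k)$**

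For $i=k,k-1,\dots,1$, the member of each cluster $U\in\Pi_i$ with the smallest tag restricts its proposal to $U$. If the result is not in $\mathcal S_i(U)$, it substitutes the first element of $\mathcal S_i(U)$. It sends the result in a level-$i$ flood, and the other members adopt it. At the end, each user returns its own entry of its proposal.

All durations are fixed in advance. A user whose data are missing or inconsistent uses an arbitrary default of the right format and keeps to the schedule. Execution stops at round $T$.

## V. Regret Analysis

### A. Preliminaries

Suppose that all users choose channels in $\{0,\dots,K\}$ and rates in $\mathcal R$ independently and uniformly. The *audibility* of $m$ at $n$ is

$$a_{mn}:=\mathbb E\big[X_n(\mathbb 1\{c_m=0\}-\mathbb 1\{c_m=c_n\})\big].\tag{5}$$

A level-$k$ broadcast is *accurate* if every score $\rho_n(w)$ is within $a_k/8$ of $a_{mn}$ when $w$ was sent by $m\ne n$, and within $a_k/8$ of zero when nobody sent $w$.

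Level $k$ is *clean* if all of the following hold:

- The level-$k$ tags are distinct.
- Every level-$k$ broadcast is accurate, including those in later calls to Settle.
- Every level-$k$ median is within $401\delta_k$ of the user's value $v_n$ under the profile actually held in that block.

### B. Main Result

*Theorem 1:* For all $T\ge1$, $R\in\{1,2,\dots,\infty\}$ and $\beta\in[0,1]$, MAS satisfies

$$\sup_{\mathcal N_\beta}\mathrm{Reg}(T)=O\Big(\frac TR+T^{\frac{4-2\beta}{5-2\beta}}\Big),\qquad\sup_{\mathcal N_{\rm Ray}}\mathrm{Reg}(T)=O(T^{2/3}).$$

*Theorem 2:* For the same $T$, $R$ and $\beta$, every decentralized policy satisfies

$$\sup_{\mathcal N_\beta}\mathrm{Reg}(T)\ge\frac1{2000}\Big(\frac TR+T^{\frac{4-2\beta}{5-2\beta}}\Big),\qquad\sup_{\mathcal N_{\rm Ray}}\mathrm{Reg}(T)\ge\frac{T^{2/3}}{2000}.$$

This holds even if $N=2$ is known, the users have identifiers and shared randomness, and each user knows the gain distributions at its own receiver. The hard networks satisfy $I_{1\to2,j}=I_{2\to1,j}$ in every round.

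Thus, with a fixed finite rate table, no policy has sublinear worst-case regret on $\mathcal N_\beta$. Adding rates lowers the order of the minimax regret until $R$ reaches $T^{1/(5-2\beta)}$, and does not change it after that.

### C. Facts and Lemmas for the Regret Analysis

The lemmas are proved in the Appendix.

*Fact 1:* Under a fixed profile, an episode with parameter $\varepsilon$ has expected rate loss at most $50\varepsilon$ per user per round.

Indeed, $|\mathcal R_\varepsilon|\le1/\varepsilon$. Since $\theta_n$ is nonincreasing in $\gamma$, restricting to $\mathcal R_\varepsilon$ loses at most $\varepsilon$. On $d$ arms with i.i.d. rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{ds}$ in $s$ rounds [15]. For $s\ge\varepsilon^{-3}$, this is at most $49\varepsilon s$.

The first lemma says that users who cannot hear each other do little harm to each other. It determines the exponent.

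*Lemma 1:* There are constants $A_1\in(0,1)$ and $A_2\ge1$ with the following property. Let $\delta\in(0,1]$ with $\delta\ge\delta_{\min}$. Let $\Pi$ be a partition of the users that separates no pair with $\min\{a_{mn},a_{nm}\}\ge A_1\delta^\alpha$. Then, for all $U\in\Pi$, $n\in U$ and $\mathbf c$,

$$0\le v_n(\mathbf c_U)-v_n(\mathbf c)\le A_2\delta.\tag{6}$$

*Lemma 2:* For every $\eta\in(0,1)$, there is a codebook of length $\ell_k=O(a_k^{-2}\log(|W_k|/\eta))$, independent of the network, such that any broadcast of distinct messages is accurate with probability at least $1-\eta$.

*Lemma 3:* With $\ell_k=O(r_k\delta_k^{-2\alpha})$ and $O(r_k)$ episodes per block, level $k$ is clean with probability at least $1-4^{-r_k}$. The total duration of all broadcasts is $O(\delta_L^{-2\alpha})$.

*Lemma 4:* If levels $1,\dots,k$ are clean, then:

(a) Every user knows its cluster, $\Pi_k$ coarsens $\Pi_{k-1}$, and (6) holds for $\Pi_k$ with $\delta=\delta_k$.

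(b) All members of $U\in\Pi_k$ compute the same set $\mathcal S_k(U)\subseteq\mathcal P_k(U)$. It contains $\mathbf c^*_U$, and each of its elements satisfies $V_U(\mathbf c)\ge V_U^*-6B\delta_k$.

*Lemma 5:* Let $0\le i\le k$. If levels $1,\dots,i$ are clean, then every call to Settle$(k)$ returns a profile with channel loss at most $(6M+1)B\delta_i$, whatever happens at the levels above $i$.

### D. Proof of Theorem 1

The regret of each round is nonnegative, so it suffices to bound the regret of the entire schedule, even if that extends beyond round $T$. Let $k^*$ be the largest $k\le L$ for which levels $1,\dots,k$ are all clean, possibly $k^*=0$. Since $\delta_{k-1}=2^{r_k}\delta_L$, Lemma 3 gives

$$\mathbb E[\delta_{k^*}]\le\delta_L+\sum_{k=1}^L\delta_{k-1}4^{-r_k}\le2\delta_L.\tag{7}$$

The broadcasts cost $O(\delta_L^{-2\alpha})$ by Lemma 3.

The episodes of level $k$ last $O(r_k\delta_k^{-3})$ rounds. Apply Lemma 5 with $i=\min\{k^*,k-1\}$. The channel loss per round is $O(\delta_{k^*}+\delta_k)$, which has expectation $O(\delta_k)$ by (7). The expected rate loss per round is also $O(\delta_k)$, by Fact 1. These episodes therefore cost $O(\sum_kr_k\delta_k^{-2})=O(\delta_L^{-2})$ in total.

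The final episode lasts $T$ rounds. By Lemma 5, (7) and Fact 1, it costs $O(\delta_LT+T^{2/3})$. Since $\alpha\ge1$,

$$\mathrm{Reg}(T)=O(\delta_L^{-2\alpha}+\delta_LT+T^{2/3}).$$

By (3), $\delta^*\le\delta_L<2\delta^*$, so this is $O(\delta_{\min}T+T^{2\alpha/(2\alpha+1)})$. ∎

### E. Comparison With a Central Controller

*Proposition 1:* On every class above, and for $T\ge2$, a controller that selects all actions and sees all acknowledgments has regret $O(\min\{\sqrt{RT\log T},\,T^{2/3}(\log T)^{1/3}\})$.

*Proof:* Regard each triple $(n,\mathbf c,\gamma)$ as an item with weight $\gamma X_n$, so that a joint action selects at most $M$ items. With $d$ items whose weight vector is i.i.d. over rounds and lies in $[0,1]^d$, CombUCB1 has regret $O(\sqrt{MdT\log T}+Md)$ [16]. Use either $\mathcal R$, giving $d=O(R)$, or $\mathcal R_\varepsilon$ with $\varepsilon=(\log T/T)^{1/3}$, giving $d=O(1/\varepsilon)$ and an extra loss of $M\varepsilon T$. ∎

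For $\beta<1$, the gap between this bound and Theorem 2 is polynomial in $T$ for every $R$. For $\mathcal N_1$ and $\mathcal N_{\rm Ray}$, it is polynomial whenever $R\le T^{1/3-\Omega(1)}$.

## VI. Lower Bounds

### A. A Two-Network Inequality

Take two users whose cross gains equal a common variable $I$ on channel 1 and vanish on the other channels. User 2 will need channel 1. User 1 will slightly prefer channel 1 and must find out whether user 2 can tolerate this.

*Lemma 6:* Let networks $P$ and $Q$ of this form differ only in the distribution of $h_{2,1}$. Suppose that:

(i) In both networks, every profile with $c_2\ne1$ has channel loss at least $1/10$.

(ii) Every profile with $c_1=1$ has channel loss at least $d$ in $P$, and every profile with $c_1\ne1$ has channel loss at least $d$ in $Q$.

(iii) At every rate, the feedback distributions of user 1 on channel 1 without and with user 2, denoted by $\nu^0$ and $\nu^1$, satisfy $\mathrm{KL}(\nu^0\|\nu^1)\le\eta$.

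Then every policy allowed in Theorem 2 has regret at least $\min\{dT/8,\,1/(80\eta)\}$ in $P$ or in $Q$.

*Proof:* The *view* of user 1 consists of all the policy's random seeds and the feedback of user 1. It determines the actions of user 1. Let $\mu_P$ and $\mu_Q$ be its distributions in the two networks. Let $\mu$ be its distribution when user 2 is forced to stay on channel 1, which is the same in both networks.

Given the past view, the next feedback on channel 1 has distribution $\pi_t\nu^0+(1-\pi_t)\nu^1$, where $\pi_t$ is the conditional probability that $c_2(t)\ne1$. Feedback elsewhere is unaffected by user 2. The chain rule, convexity and (i) give

$$\mathrm{KL}(\mu_P\|\mu)\le\eta\,\mathbb E_P\big|\{t:c_2(t)\ne1\}\big|\le10\eta\,\mathrm{Reg}_P(T),$$

and likewise for $Q$. If both regrets are at most $1/(80\eta)$, Pinsker's inequality puts $\mu_P$ and $\mu_Q$ within total variation $1/4$ of $\mu$.

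Let $E$ be the event that user 1 selects channel 1 in at least $T/2$ rounds. If $\mu(E)\ge1/2$, then $\mu_P(E)\ge1/4$. Otherwise, $\mu_Q(E^c)\ge1/4$. In either case, (ii) gives regret at least $dT/8$. ∎

### B. Proof of Theorem 2 for $\mathcal N_\beta$

Let $I=y$ with probability $p$, and $I=0$ otherwise. We will choose $y,p\in(0,1]$ with $py^\beta\ge y$, and a set $F\subseteq[1/4,2/5]$ of measure at least $1/10$. Put $d:=y/20$.

For $u\in[1/2,4/5]$, let $D(u)$ be the distribution with mass $u$ uniform on $[2,3]$, mass $1/10$ uniform on $F$, and the remaining mass at zero. Under interference at most one, a gain in $[2,3]$ supports every rate, and a gain in $F$ supports no rate $\gamma\ge1/2$. A user with distribution $D(u)$ therefore has value exactly $u$, with or without interference.

Assign the direct gains as follows:

- User 1 has $D(4/5)$ on channel 1 and $D(4/5-d)$ elsewhere.
- User 2 has $D(1/2)$ on the channels other than 1.
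- On channel 1, user 2 has $D(4/5)$ in $Q$. In $P$, a mass $b:=y^\beta/2$ is moved from $[2,3]$ and spread uniformly on $[1,1+y]$.

The moved mass gives an interval of length $z$ probability at most $b\min\{1,z/y\}\le z^\beta/2$. The remaining density on $(0,\infty)$ is at most one. Hence both networks belong to $\mathcal N_\beta$.

In $P$, user 2 has value $4/5$ when it is alone on channel 1. We claim that its value is at most $4/5-2d$ when user 1 is present. Rates below $1/2$ yield less than $1/2$. For a rate $\gamma\ge1/2$ with threshold $x$, there are two cases.

- If $x(1+y)\ge1+y/2$, at least half of the moved mass fails when $I=y$. The throughput is at most $4/5-bp/2\le4/5-y/4$.
- Otherwise, $x<1-y/4$, so $\gamma\le1-y/8$. The throughput is at most $4/5-y/10$.

This proves the claim. Separating the users gives total value $8/5-d$ in both networks. Sharing channel 1 gives at most $8/5-2d$ in $P$ and exactly $8/5$ in $Q$. A profile with $c_2\ne1$ gives at most $13/10$. Conditions (i) and (ii) follow.

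On channel 1, the success probabilities of user 1 lie in $[4/5,9/10]$. At threshold $x$, they differ by

$$p\Pr\big(x\le h_{1,1}<x(1+y)\big)\le py.\tag{8}$$

Bounding KL by the $\chi^2$-divergence gives (iii) with $\eta=12(py)^2$. We now make two choices.

*Rare weak bursts.* Take $F=[1/4,2/5]$, $y=T^{-1/(5-2\beta)}$ and $p=y^{1-\beta}$. Then $\eta=12y^{4-2\beta}$, and Lemma 6 gives regret at least $T^{(4-2\beta)/(5-2\beta)}/960$.

*Inaudible interference.* For finite $R$, take $y=1/(4R)$ and $p=1$. Obtain $F$ from $[1/4,2/5]$ by deleting $[x(\gamma),x(\gamma)(1+y))$ for every $\gamma\in\mathcal R$. Fewer than $R/2$ of these intervals meet $[1/4,2/5]$, and each of those has length at most $1/(10R)$. Thus $F$ has measure at least $1/10$. The left side of (8) now vanishes, so $\eta=0$. Lemma 6 gives regret at least $T/(640R)$.

The larger of the two bounds is at least their average, which proves the claim for $\mathcal N_\beta$. ∎

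### C. Proof of Theorem 2 for $\mathcal N_{\rm Ray}$

Let $I$ be exponential with mean $g:=T^{-1/3}/10$. A direct gain with mean $s$ succeeds at threshold $x$ with probability $e^{-x/s}$ alone, and $e^{-x/s}/(1+xg/s)$ under interference. For $s\ge1.6$, the logarithmic derivative of the throughput in $\gamma$ is at least $1-2(1+g)\ln2/s>0$ in both cases. The top rate is therefore optimal, and interference costs

$$H(s)=e^{-1/s}\frac g{s+g},\qquad0.28g\le H(2)\le0.31g,\qquad H(8)\le0.12g.$$

User 1 has mean 2 on channel 1. On the other channels, its mean $s'\in[1.6,2]$ solves $e^{-1/s'}=e^{-1/2}-H(2)-0.2g$, which exceeds $0.55$. User 2 has mean 2 on channel 1 in $P$, and mean 8 in $Q$. On the other channels it has mean $1/2$, and hence value at most $1/(2e\ln2)<0.27$.

Condition (i) follows from these values. Separating the users costs user 1 exactly $0.2g$ and saves user 2 either $H(2)$ or $H(8)$. So (ii) holds with $d=0.08g$.

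For (iii), put $z=x/2\le1/2$. The success probabilities of user 1 are $\theta^0=e^{-z}$ and $\theta^1=\theta^0/(1+zg)$. Since $1-\theta^1\ge z/2$,

$$\mathrm{KL}\le\frac{(\theta^1zg)^2}{\theta^1(1-\theta^1)}\le2zg^2\le g^2.$$

Lemma 6 gives regret at least $T^{2/3}/1000$. ∎

*Remark 1:* Reciprocity cannot be dropped. In Section VI-B, take $y=p=1$ and set $I_{2\to1,1}=0$. The proof of Lemma 6 applies with $\eta=0$, so the regret is at least $T/160$ for every $R$.

## VII. Conclusion

For a bounded number of users under reciprocal SINR interference, we determined the order of the minimax regret of decentralized rate and channel selection. It is governed by the gap between the harm that interference causes and how easily it can be detected. On $\mathcal N_\beta$, a finer rate table narrows this gap, so additional rates help in the worst case.

Two questions remain open. One is whether the dependence on the number of users can be made polynomial under natural structure. The other is whether a single algorithm can be minimax optimal and also match a central controller on networks where every link is either strong or absent.

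## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

Put $w_\tau(I):=\mathbb E[\min\{I,1\}\mathbb 1\{I>\tau\}]$. Let $\tau=\delta$ for $\mathcal N_\beta$, and $\tau=0$ for $\mathcal N_{\rm Ray}$.

*Audibility.* We first show that, for a suitable $A_1$ and every channel $j$,

$$a_{mn}\ge A_1w_\tau(I_{m\to n,j}).\tag{9}$$

Expand (5) over the channels of all users other than $m$. Each term is $(K+1)^{-N}$ times the drop in the rate-averaged success probability of $n$ when $m$ moves from idle to $c_n$. All terms are nonnegative. Keep the one in which $c_n=j$ and the remaining users are idle.

Consider $\mathcal N_\beta$. If the logarithm in (1) equals $z\in[0,1]$, a uniform rate succeeds with a probability that is nondecreasing in $z$ and lies in $[z-1/R,z]$. When $h\in[1/4,1]$, interference $I$ lowers $z$ by

$$\log_2\Big(1+\frac{hI}{1+h+I}\Big)\ge\log_2\Big(1+\frac{\min\{I,1\}}9\Big)\ge\frac{\min\{I,1\}}9.$$

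If also $I>\delta\ge18/R$, the success probability drops by at least $\min\{I,1\}/18$. By coverage and independence, the expected drop is at least $w_\delta(I)/(18\Lambda)$.

For $\mathcal N_{\rm Ray}$, at least half of the rates have thresholds $x\in[0.4,1]$. For each of them and a direct gain with mean $s$, the drop is

$$e^{-x/s}\,\mathbb E[1-e^{-xI/s}]\ge e^{-\Lambda}(1-e^{-0.4/\Lambda})\,w_0(I).$$

This proves (9).

*Reciprocity.* Let $m$ and $n$ lie in different blocks of $\Pi$. By (9), on each channel one of the two directions has $w_\tau<\delta^\alpha$. The function $z\mapsto\min\{z,1\}\mathbb 1\{z>\kappa\tau\}$ is nondecreasing, and $w_{\kappa\tau}(\kappa I)\le\kappa w_\tau(I)$. Reciprocity therefore gives, in both directions,

$$w_{\kappa\tau}(I_{m\to n,j})\le\kappa\delta^\alpha.\tag{10}$$

*Harm.* The lower bound in (6) holds because interference never helps. For the upper bound, set $A_2:=(\Lambda+3)M\kappa$. We may assume $\kappa\delta\le1$ and $c_n\ne0$. Write the interference at $n$ as $J+Y'+Y''$. Here $J$ comes from $U$, $Y'$ collects the outside terms that are at most $\kappa\tau$, and $Y''$ collects the other outside terms.

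Fix a rate $\gamma$ with threshold $x\le1$. Adding $Y''$ to $J$ turns a success into a failure only if $h\in[x(1+J),x(1+J+Y''))$. Regularity applies to this interval, with $\beta=1$ in the Rayleigh case. By subadditivity of $z\mapsto\min\{z,1\}^\beta$, the probability of this event is at most

$$\Lambda\sum_{m\notin U}\mathbb E\big[\min\{I_m,1\}^\beta\,\mathbb 1\{I_m>\kappa\tau\}\big]\le\Lambda M(\kappa\delta)^{\beta-1}\kappa\delta^{2-\beta}\le\Lambda M\kappa\delta,$$

where $I_m=I_{m\to n,c_n}$ and we used (10). In the Rayleigh case $Y'=0$, which finishes the proof.

For $\mathcal N_\beta$, we have $Y'\le M\kappa\delta$. Adding $Y'$ lowers the logarithm in (1) by at most $\log_2(1+Y')\le\sigma:=2M\kappa\delta$. Replacing $\gamma$ by the largest rate at most $\gamma-\sigma$ offsets this and costs at most $\sigma+1/R$. If no such rate exists, then $\gamma\le\sigma+1/R$ already. Since $1/R\le\delta$, the total loss is at most $A_2\delta$. ∎

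### B. Proof of Lemma 2

Draw the codebook entries independently and uniformly. By Hoeffding's inequality and a union bound, the following holds with positive probability for the stated $\ell_k$: for every set of at most $M+1$ rows, the empirical distribution of their columns is within $\ell_1$-distance $a_k/16$ of uniform. Fix such a codebook.

Given the messages, the summands in (4) are independent and lie in $[-1,1]$. The mean of summand $t$ is a fixed function, bounded by one, of the entries in column $t$ of the sent rows and of row $w$. Under uniform columns, this function has mean $a_{mn}$ if $m$ sent $w$. It has mean zero if nobody sent $w$, because that row is then independent of $(c_n,X_n)$.

So $\mathbb E\rho_n(w)$ is within $a_k/16$ of its target. Hoeffding's inequality and a union bound over the at most $M|W_k|$ scores control the remaining $a_k/16$. ∎

### C. Proof of Lemma 3

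Two level-$k$ tags coincide with probability at most $4^{-r_k}/4$.

There are $O(r_k)$ level-$k$ broadcasts, since each level $k'\ge k$ and the final call to Settle use $O(1)$ of them. When the tags are distinct, so are the messages. Apply Lemma 2 conditionally on the past, with $\eta$ equal to $4^{-r_k}/4$ divided by the number of these broadcasts. This gives $\ell_k=O(r_k\delta_k^{-2\alpha})$. The total duration is $O(\sum_kr_k^2\delta_k^{-2\alpha})=O(\delta_L^{-2\alpha})$.

Condition on the profile held in a block. In one episode, the average expected reward of the selected rates is at most $v_n$. By Fact 1 and Markov's inequality, it is at least $v_n-400\delta_k$ with probability at least $7/8$. The realized average differs from it by a martingale average with variance at most $\delta_k^3/4$. By Chebyshev's inequality, this difference is at most $\delta_k$ with probability at least $7/8$.

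Each episode is thus within $401\delta_k$ of $v_n$ with probability at least $3/4$, independently of the others. With $O(r_k)$ episodes, Hoeffding's inequality and a union bound make all $O(1)$ medians of the level accurate except with probability $4^{-r_k}/4$. Adding the three failure probabilities completes the proof. ∎

### D. Proof of Lemma 4

We use induction on $k$. At level 0, inequality (6) and the claims about $\mathcal S_0$ are trivial, because values lie in $[0,1]$ and $\delta_0=1$.

*Part (a).* By accuracy, every arc with $a_{mn}\ge a_k$ is admitted, and every admitted arc has $a_{mn}\ge5a_k/8$. Messages along admitted arcs are therefore accepted in every level-$k$ broadcast, and unsent messages are never accepted. After a flood, each user holds only genuine records, including those of all its ancestors in the admitted graph. Every cycle through a user consists of its ancestors, so the user can compute its component.

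An arc admitted at level $k-1$ has $a_{mn}\ge5a_{k-1}/8\ge a_k$, so it is admitted again. Hence $\Pi_k$ coarsens $\Pi_{k-1}$. A pair with both audibilities at least $a_k$ lies in one component, so Lemma 1 applies.

*Part (b).* All members of $U$ know $\mathcal P_k(U)$ and use the same proposal in each block. By induction, its restriction to each earlier cluster is a candidate, so Settle$(k-1)$ leaves it unchanged. The profile held in the block of $\mathbf c$ thus agrees with $\mathbf c$ on $U$. Cleanliness, (6) and rounding give

$$|\delta_kZ(\mathbf c)-V_U(\mathbf c)|\le B\delta_k\qquad(\mathbf c\in\mathcal P_k(U)).\tag{11}$$

Let $\Sigma:=\sum_{U'}V^*_{U'}$, summed over the old clusters $U'\subseteq U$. Apply (6) at level $k-1$ to the profile $\mathbf c_U$ and use the induction hypothesis. For $\mathbf c\in\mathcal P_k(U)$, this gives

$$\Sigma-(6M+1)B\delta_{k-1}\le V_U(\mathbf c)\le\Sigma.$$

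Together with (11), this bounds every difference of $Z$ by $(12M+4)B<q/2$. The residues therefore determine the differences correctly, and all members compute the same $\mathcal S_k(U)$.

Next, apply (6) to the profile that combines optimal assignments of all clusters, and also to $\mathbf c^*$:

$$\sum_{U\in\Pi_k}V_U^*-B\delta_k\le V^*\le\sum_{U\in\Pi_k}V_U(\mathbf c^*).\tag{12}$$

Each difference $V_U^*-V_U(\mathbf c^*)$ is nonnegative, so each is at most $B\delta_k$. By induction, $\mathbf c^*_U\in\mathcal P_k(U)$. By (11),

$$\delta_kZ(\mathbf c^*_U)\ge V_U^*-2B\delta_k,\qquad\delta_k\max Z\le V_U^*+B\delta_k.$$

Hence $\mathbf c^*_U$ is kept. Any kept $\mathbf c$ satisfies $V_U(\mathbf c)\ge\delta_kZ(\mathbf c^*_U)-4B\delta_k\ge V_U^*-6B\delta_k$. ∎

### E. Proof of Lemma 5

The case $i=0$ is trivial. For $i\ge1$, consider step $i$ of Settle. Whatever proposals come from the higher levels, the leader of each $U\in\Pi_i$ sends an element of $\mathcal S_i(U)$. Level $i$ is clean, so all members adopt it. The candidate sets are nested by Lemma 4, so no later step changes it.

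The returned profile $\mathbf c$ thus satisfies $\mathbf c_U\in\mathcal S_i(U)$ for every $U\in\Pi_i$. By (6), Lemma 4 and the second inequality in (12),

$$V(\mathbf c)\ge\sum_{U\in\Pi_i}V_U(\mathbf c)-B\delta_i\ge\sum_{U\in\Pi_i}V_U^*-(6M+1)B\delta_i\ge V^*-(6M+1)B\delta_i.\qquad∎$$
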